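# Echo states and uniform state contraction: a proof by one open cover

Claude

*Autonomous unpublished manuscript*

**Abstract.** For recurrent networks without output feedback, with compact input and state sets and a continuous update map, Jaeger's theorem says that having echo states is equivalent to being uniformly state contracting, state forgetting, or input forgetting. This note derives the one nontrivial implication from a single open cover. The argument needs no attractors, subsequences or auxiliary lemmas, only the compactness of a countable product of compact spaces.

**key words:** recurrent neural networks, echo states, compactness

## 1 Introduction

A driven network has echo states when an infinite input history leaves only one possibility for the present state. In applications one needs something that looks much stronger: a *finite* stretch of input should fix the state up to a prescribed error, and the length of the stretch should depend neither on the input nor on the starting state.

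Jaeger [4] showed that the two requirements agree, and that both are equivalent to two "forgetting" properties. The assumptions are that there is no output feedback, that the update is continuous, and that inputs and states range over compact sets. The correct statement is Proposition 5 in the Erratum of [4], where the correction and the central argument are credited to Strauss. The shortest earlier proof known to me is due to Ortega and Rossmannek [7]. Like the one in the Erratum, it assumes that uniform contraction fails, passes to a limit of longer and longer counterexamples, and then identifies the limit.

This note shows that no such limit has to be formed. We admit all sequences of inputs and states, including those that break the update rule. The echo state property then says that certain open sets cover a compact space, and uniform contraction says that finitely many of them do.

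Section 2 gives the definitions and statements. Section 3 explains the idea and uses an example to show what any proof must accomplish. Section 4 compares the argument with earlier ones. Complete proofs are in the appendices; the new argument is Part 1 of Appendix A.

## 2 Echo states

Inputs are taken from a nonempty compact set $U\subset\mathbb R^K$ and states from a nonempty compact set $A\subset\mathbb R^N$. We write $d$ for Euclidean distance. A network without output feedback evolves by

$$\mathbf x(n)=T(\mathbf x(n-1),\mathbf u(n)),\tag{1}$$

where $T:A\times U\to A$ is continuous. These are the *standing assumptions*. Every sequence in $U$ is an admissible input, and the particular form of $T$ plays no role.

For a finite input sequence $\mathbf s$, let $T(\mathbf x,\mathbf s)$ be the state reached from $\mathbf x$ by feeding in $\mathbf s$. Left-infinite sequences are indexed by $-\mathbb N=\{\ldots,-1,0\}$. For $\bar{\mathbf u}\in U^{-\mathbb N}$ and $h\ge0$, put

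$$\bar{\mathbf u}_h=\mathbf u(-h),\ldots,\mathbf u(0).$$

Juxtaposition denotes concatenation, reindexed to end at time $0$. The following two definitions are those of [4].

**Definition 1** *A sequence $\bar{\mathbf x}\in A^{-\mathbb N}$ is* compatible *with $\bar{\mathbf u}\in U^{-\mathbb N}$ if (1) holds for all $n\le0$. Its last state $\mathbf x(0)$ is then* end-compatible *with $\bar{\mathbf u}$. The network has* echo states *if no $\bar{\mathbf u}$ has two different end-compatible states.*

**Definition 2** *We say that the network is*

1. uniformly state contracting *if there is a null sequence $(\delta_h)_{h\geq 0}$ such that*
$$d(T(\mathbf x,\mathbf s),T(\mathbf x',\mathbf s))<\delta_h\qquad\text{for all } h\ge0,\ \mathbf s\in U^{h+1},\ \mathbf x,\mathbf x'\in A;$$

2. state forgetting *if each $\bar{\mathbf u}\in U^{-\mathbb N}$ has a null sequence $(\delta_h)_{h\geq 0}$ such that*
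$$d(T(\mathbf x,\bar{\mathbf u}_h),T(\mathbf x',\bar{\mathbf u}_h))<\delta_h\qquad\text{for all } h\ge0,\ \mathbf x,\mathbf x'\in A;$$

3. input forgetting *if each $\bar{\mathbf u}\in U^{-\mathbb N}$ has a null sequence $(\delta_h)_{h\geq 0}$ such that $d(\mathbf x,\mathbf x')<\delta_h$ whenever $h\ge0$, $\bar{\mathbf v},\bar{\mathbf w}\in U^{-\mathbb N}$, $\mathbf x$ is end-compatible with $\bar{\mathbf w}\bar{\mathbf u}_h$, and $\mathbf x'$ is end-compatible with $\bar{\mathbf v}\bar{\mathbf u}_h$.*

In [4], item 1 is phrased with prefixes of right-infinite inputs. This is the same condition, because every finite sequence is such a prefix.

**Proposition 1** (Jaeger, Strauss) *Under the standing assumptions, the following are equivalent: the network has echo states; it is uniformly state contracting; it is state forgetting; it is input forgetting.*

Appendix A contains the proof.

Definition 1 asks only for uniqueness. Some authors, including those of [7], also require that a compatible sequence exist. The next statement shows that this makes no difference, and it recovers the continuity result of [4, Proposition 2]. It is known, and the proof of Proposition 1 does not use it.

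**Proposition 2** *Under the standing assumptions, let the network have echo states. Then each $\bar{\mathbf u}\in U^{-\mathbb N}$ has exactly one compatible state sequence. Denote its last state by $\mathbf E(\bar{\mathbf u})$. For each $\varepsilon>0$ there are $h\geq 1$ and $\eta>0$ such that $d(\mathbf E(\bar{\mathbf u}),\mathbf E(\bar{\mathbf u}'))<\varepsilon$ for any two inputs with $d(\mathbf u(n),\mathbf u'(n))<\eta$ for $-h\le n\le0$.*

The short deduction from Proposition 1 is in Appendix B.

## 3 How compactness enters

### 3.1 The idea in informal terms

Write down three arbitrary left-infinite columns, one of inputs and two of states. If the network has echo states, then either the state columns end within $\varepsilon$ of each other, or one of them breaks rule (1) somewhere. Each alternative can be seen in finitely many entries and survives a small perturbation of those entries. By compactness, there is a bound on how far back one has to look. Two columns that obey the rule that far back must therefore end within $\varepsilon$ of each other, and this is uniform contraction.

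### 3.2 An example: König's lemma

Proposition 1 contains König's lemma, which says that an infinite, finitely branching rooted tree has an infinite path.

Given such a tree, label its vertices $1,\frac12,\frac13,\ldots$, with $1$ as the root. Let $A$ consist of these numbers and $0$, and let $U$ be a single point. Let $T$ send $0$ and the root to $0$, and every other vertex to its parent. Any finite set of vertices has only finitely many children, so $T$ is continuous at $0$. All other points of $A$ are isolated.

There are vertices at every depth. One at depth $h+1$ reaches $1$ in $h+1$ steps, while $0$ stays at $0$. So the network is not uniformly state contracting. By Proposition 1 it has two different end-compatible states, and one of them is nonzero. A compatible sequence ending in that state, read backwards, passes from each vertex to one of its children. This is an infinite path.

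Any proof of Proposition 1 must therefore do at least the work of König's lemma. In Appendix A, that work is done by choosing one finite subcover.

## 4 Discussion

Three of the four implications in Appendix A only specialize a definition, and they follow the cycle used in the Erratum of [4]. The proofs differ in how they get from echo states to uniform contraction.

1. The Erratum of [4] introduces a set $D$ of state pairs that occur under a common two-sided input, and a set $D^+$ of limits of pairs that occur under common finite inputs. It proves $D=D^+$ by showing forward invariance, extracting predecessors from convergent subsequences, and iterating. It then selects pairs at maximal distance and extracts two more subsequences to reach a contradiction.

2. Manjunath [5, Theorem 1] proves that uniqueness of solutions is equivalent to a uniform attraction property. His setting is that of nonautonomous attractors and of the set-valued map obtained by intersecting nested images of the state space.

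3. State forgetting is known as weak hyperbolicity in the theory of iterated function systems [2, 1]. The step from there to uniform contraction is an argument of Dini's type. On this route one still needs a separate compactness argument to get from echo states to state forgetting.

4. Ortega and Rossmannek [7, Lemma 2] lift the network to an autonomous map on pairs consisting of a state history and a two-sided input. They use the identification of its global attractor with the set of solutions, taken from their paper [6]. Assuming that uniform forgetting fails, they choose counterexamples of growing length and pass to accumulation points. These points lie in the attractor and remain separated, which is a contradiction.

The last proof is the closest to the present one, and the use of compactness in a space of input and state sequences is already found there. The simplification lies in applying compactness to the *violations* of rule (1). This removes the lifted map, the two-sided inputs, the attractor and its identification, and the passage to a limit. All that remains to be checked is that a strict inequality and a failed equation define open sets.

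Covering a sequence space by finitely checkable violations is itself a familiar device, for instance in the topological proof of the compactness theorem of propositional logic and in symbolic dynamics [3]. What is offered here is its direct use for Jaeger's theorem.

Like the earlier proofs, this one gives no rate for $\delta_h$. Also, [7] treats restricted families of inputs and further variants of forgetting, which are outside Jaeger's statement and are not considered here.

## A Proof of proposition 1

**Part 1:** *echo states $\Rightarrow$ uniformly state contracting.*

Let $Z=(U\times A\times A)^{-\mathbb N}$ be the space of all triples $(\bar{\mathbf u},\bar{\mathbf x},\bar{\mathbf x}')$ of left-infinite sequences, with the product topology. It is compact by Tychonoff's theorem. Fix $\varepsilon>0$ and define subsets of $Z$ by

$$
\begin{aligned}
C&=\{\,d(\mathbf x(0),\mathbf x'(0))<\varepsilon\,\},\\
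V_k&=\{\,\bar{\mathbf x}\text{ or }\bar{\mathbf x}'\text{ violates (1) at time }n=-k\,\},\qquad k\ge0.
\end{aligned}
$$

These sets are open, because $d$, $T$ and the coordinate maps are continuous. They cover $Z$: if a triple lies in no $V_k$, both of its state sequences are compatible with $\bar{\mathbf u}$, so $\mathbf x(0)=\mathbf x'(0)$ and the triple lies in $C$. Hence, for some $m$,

$$Z=C\cup V_0\cup\cdots\cup V_m.$$

Now let $h\ge m$, $\mathbf s\in U^{h+1}$ and $\mathbf x,\mathbf x'\in A$. Start two runs from $\mathbf x$ and $\mathbf x'$ at time $-h-1$, feed in $\mathbf s$ at times $-h,\ldots,0$, and fill all earlier entries arbitrarily. The resulting triple lies in none of $V_0,\ldots,V_m$, so it lies in $C$. That is,

$$d(T(\mathbf x,\mathbf s),T(\mathbf x',\mathbf s))<\varepsilon .$$

Since $\varepsilon$ was arbitrary, the numbers

$$\delta_h=2^{-h}+\sup\{d(T(\mathbf x,\mathbf s),T(\mathbf x',\mathbf s)) : \mathbf s\in U^{h+1},\ \mathbf x,\mathbf x'\in A\}$$

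tend to $0$. They are finite because $A$ is bounded, and they satisfy item 1 of Definition 2.

**Part 2:** *uniformly state contracting $\Rightarrow$ state forgetting.*

Keep the null sequence and take $\mathbf s=\bar{\mathbf u}_h$.

**Part 3:** *state forgetting $\Rightarrow$ input forgetting.*

A state that is end-compatible with an input ending in $\bar{\mathbf u}_h$ equals $T(\mathbf y,\bar{\mathbf u}_h)$, where $\mathbf y\in A$ is the entry at time $-h-1$ of a compatible sequence ending in that state. Any two such states are therefore less than $\delta_h$ apart, for the null sequence that state forgetting assigns to $\bar{\mathbf u}$.

**Part 4:** *input forgetting $\Rightarrow$ echo states.*

Let $\mathbf x,\mathbf x'$ be end-compatible with $\bar{\mathbf u}$. For each $h$, take both $\bar{\mathbf v}$ and $\bar{\mathbf w}$ to be the part of $\bar{\mathbf u}$ before time $-h$. This gives $d(\mathbf x,\mathbf x')<\delta_h$ for all $h$, so $\mathbf x=\mathbf x'$. $\square$

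## B Proof of proposition 2

Let $(\delta_h)$ be the null sequence of uniform state contraction. Fix $\mathbf a\in A$ and put $\mathbf E_h(\bar{\mathbf u})=T(\mathbf a,\bar{\mathbf u}_h)$. For $k\ge h$ we have $\mathbf E_k(\bar{\mathbf u})=T(\mathbf y,\bar{\mathbf u}_h)$ for some $\mathbf y\in A$, so $d(\mathbf E_k(\bar{\mathbf u}),\mathbf E_h(\bar{\mathbf u}))<\delta_h$. As $A$ is complete, the $\mathbf E_h$ converge to a map $\mathbf E:U^{-\mathbb N}\to A$ with

$$d(\mathbf E(\bar{\mathbf u}),\mathbf E_h(\bar{\mathbf u}))\le\delta_h\qquad\text{for all }\bar{\mathbf u}.\tag{2}$$

Let $\bar{\mathbf u}^{(n)}$ be the part of $\bar{\mathbf u}$ up to time $n$, reindexed to end at $0$. Letting $h\to\infty$ in

$$\mathbf E_{h+1}(\bar{\mathbf u}^{(n)})=T\big(\mathbf E_h(\bar{\mathbf u}^{(n-1)}),\mathbf u(n)\big)$$

shows that $\mathbf x(n)=\mathbf E(\bar{\mathbf u}^{(n)})$ defines a sequence compatible with $\bar{\mathbf u}$. It is the only one: the entry at time $n$ of any compatible sequence is end-compatible with $\bar{\mathbf u}^{(n)}$, and the network has echo states.

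Given $\varepsilon>0$, choose $h\ge1$ with $\delta_h<\varepsilon/3$. The map $\mathbf s\mapsto T(\mathbf a,\mathbf s)$ is uniformly continuous on the compact set $U^{h+1}$. So there is $\eta>0$ such that $d(\mathbf E_h(\bar{\mathbf u}),\mathbf E_h(\bar{\mathbf u}'))<\varepsilon/3$ whenever $d(\mathbf u(n),\mathbf u'(n))<\eta$ for $-h\le n\le0$. The claim follows from (2) and the triangle inequality. $\square$
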